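# Trimmed Kelly Pricing Is Order-Optimal against a Fixed Number of Misbehaving Users under Independent Private Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misbehaving user who will pay $\theta$ for each unit of utility that he destroys can reduce the efficiency of the price-anticipating Kelly mechanism to $1/(1+\theta)$. We determine the order of the loss that is unavoidable when the operator cannot tell who misbehaves and identities are free.

Suppose that the benign users have independent private concave utilities over $m$ links, and that there are at most $K$ misbehaving users for a known constant $K$. We keep proportional sharing and change only the price, which becomes a power of the total bid with the largest bids trimmed away. When the exponent is tuned to $\theta m$, every Bayes–Nash equilibrium retains an $\Omega(\log\log(\theta m)/\log(\theta m))$ fraction of the optimal expected utility. An arbitrarily small reserve ensures that equilibria exist. Conversely, no anonymous mechanism with nonnegative payments guarantees more than $O(\log\log\theta/\log\theta)$, even on one link with one informed misbehaving user.

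We also show how the answer depends on information. With correlated benign users and $\theta>1$, no such mechanism has any positive guarantee. With complete information, one link and standard regularity assumptions, a tariff tuned to $\theta$ and $K$ retains nearly $1/(K+1)$ at every pure equilibrium.

## I. Introduction

The Kelly mechanism [2] divides a resource in proportion to the users' bids and charges each user his bid. Johari and Tsitsiklis [3] proved that selfish, price-anticipating users obtain at least $3/4$ of the optimal total utility at a pure Nash equilibrium.

Some users bid in order to deprive others of the resource, as in a denial-of-service attack. Vulimiri et al. [4] and Xu et al. [1] describe such a *misbehaving* user by a *willingness factor* $\theta$, the amount he will pay to destroy one unit of the *benign* users' utility. On one link, the worst-case efficiency becomes $\min\{3/4,\,1/(1+\theta)\}$. Xu et al. also study a countermeasure: charging the misbehaving user $c$ times the normal price replaces $\theta$ by $\theta/c$. The operator must first identify him, and they show that a mistaken identification makes matters worse.

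This leaves a design question: *how much utility can any mechanism protect when it cannot identify the misbehaving users, and they may use as many identities as they like?*

The natural attempts fail. A surcharge on large bids is avoided by splitting the bid. A price that rises steeply with the total bid lets the misbehaving user price everyone else out. We use a steep price from which the largest bids are trimmed, and we arrange that merging bids never increases their cost. A misbehaving user who minimizes his bill then exposes his own bid to the trimming. The operator obtains the effect of price differentiation without identifying anyone.

Our results are as follows. Throughout, mechanisms are anonymous and never pay users.

- **Main result.** Let the benign users have independent private concave utilities on $m$ links, and fix a bound $K$ on the number of misbehaving users. Trimmed pricing, tuned to $K$ and $\theta m$, has efficiency $\Omega(\log\log(\theta m)/\log(\theta m))$ at every equilibrium (Theorem 4). The Kelly mechanism can fall to $1/(1+\theta m)$ (Theorem 1).
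- **Optimality.** In the same model, no mechanism guarantees more than $O(\log\log\theta/\log\theta)$ (Theorem 2). The optimal loss factor is therefore $\Theta(\log\theta/\log\log\theta)$ when $m$ is at most polynomial in $\theta$.
- **Correlated users.** Without independence, every mechanism has worst-case efficiency zero once $\theta>1$ (Theorem 3).
- **Complete information.** On one link, with at least two benign users satisfying the regularity assumptions of [1], a tariff tuned to $\theta$ and $K$ has efficiency arbitrarily close to $1/(K+1)$ at every pure equilibrium. For $\theta\ge K$, this is optimal among mechanisms that allocate the whole link and have symmetric equilibria for identical users (Theorem 5).

Section II gives the model. Section III states the negative results and Section IV the countermeasures. Section V discusses earlier work, and Section VI concludes. The proofs are in the appendix.

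## II. Model and Measures

### A. Basic Model

There are $m$ links of unit capacity, $N$ benign users, and at most $K\ge1$ misbehaving users. Each user observes his own *type*. The types lie in finite sets, and their joint distribution is known to the users. A type may be *absent*, in which case the user sends nothing and has zero utility.

**Utility Model.** The type of benign user $i$ determines a continuous, concave, nondecreasing utility $U_i:[0,1]^m\to\mathbb R_+$ with $U_i(0)=0$. For example, a flow has a concave utility of its smallest share along its route. His payoff is $U_i(d_i)$ minus his payment, where $d_i$ is his vector of shares.

The type of misbehaving user $k$ determines a willingness factor $\theta_k\in[0,\theta]$. As in [1], [4], his payoff is
$$-\theta_k\sum_{i=1}^N U_i(d_i)-(\text{his total payment}).$$

*Assumption I.* The types of the benign users are mutually independent.

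This includes complete information. The types of the misbehaving users may be correlated with everything else, so they may know all the utility functions. This covers the situation described in [1, Sec. III-D], where a benign user knows only his own utility.

**Game Model.** A *mechanism* has an arbitrary set of messages. Given a finite list of messages, it assigns shares and a nonnegative payment to each, with the shares on each link summing to at most one. It is anonymous: permuting the list permutes the outcome.

Users move simultaneously. A benign user sends at most one message, and a misbehaving user sends any finite number. A user who sends nothing receives nothing and pays nothing. An *equilibrium* is a Bayes–Nash equilibrium, possibly in mixed strategies.

### B. Performance Measures

Let $\mathcal U_{mal}$ be the expected total utility of the benign users at an equilibrium. Let $\mathcal U_{max}>0$ be the expectation of their maximum feasible total utility. We study the *efficiency* $\mathcal U_{mal}/\mathcal U_{max}$, which is the measure B1 of [1].

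Every user can choose to send nothing. Hence every equilibrium satisfies
$$\mathbb E[\text{total benign payment}]\le\mathcal U_{mal},\qquad \mathbb E[\text{payment of misbehaving user }k]\le\theta\,\mathcal U_{max}. \tag{1}$$

## III. Efficiency Loss of Benign Users

### A. Pay-Your-Bid Mechanisms

On a network, the Kelly mechanism is run separately on each link [3]. Its loss then grows with the network, and changing only the allocation rule cannot remove the dependence on $\theta$.

**Theorem 1** *(Linear Loss).*

1. On $m$ links, the Kelly mechanism has an instance with one benign user, one misbehaving user, and an equilibrium of efficiency $1/(1+\theta m)$.
2. Suppose that the payment for each message depends on that message alone, and let $\theta\ge2$. There is a one-link instance with complete information in which every equilibrium has efficiency at most $4/\theta$.

*Proof:* See Appendix A. ∎

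### B. Upper Bounds for All Mechanisms

In the next two theorems the instance is chosen before the mechanism. They apply even to an operator who knows the distribution of types and can select the equilibrium.

**Theorem 2** *(Independent Types).* Let $\theta\ge16$, and let $n$ be the largest integer with $n^{n+2}\le\theta$. There is a one-link instance with linear utilities and one misbehaving user, satisfying Assumption I, in which every equilibrium of every mechanism has
$$\frac{\mathcal U_{mal}}{\mathcal U_{max}}\le\frac5n=(5+o(1))\frac{\ln\ln\theta}{\ln\theta}.$$

**Theorem 3** *(Correlated Types).* Let $\theta>1$ and $\varepsilon>0$. There is a one-link instance with linear utilities, one misbehaving user and correlated benign types in which every equilibrium of every mechanism has efficiency at most $\varepsilon$.

*Proof:* See Appendices B and C. ∎

In both instances, the misbehaving user knows who is present and imitates benign users who are not. The operator can deter him only by charging heavily whenever many users appear. Benign users must be willing to bear these charges when the crowd is genuine. Independence makes a genuine crowd of size $n$ as rare as $n^{-n}$, which explains the rate in Theorem 2.

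## IV. Countermeasure

### A. Trimmed Pricing

A message consists of one nonnegative bid per link, and the links are treated separately. On one link, let $x=(x_j)$ be the list of bids and let $z=\sum_jx_j$. Write $T(x)$ for the sum that remains after deleting the $K$ largest bids, and $n_{-j}(h)$ for the number of bids other than $x_j$ that exceed $h$.

**Definition 1** *(Trimmed Pricing).* Fix an exponent $r\ge2$ and a reserve $\delta\ge0$, and put $\beta(n)=\min\{1,3^{\,n-K}\}$. Bid $x_j$ receives the share $x_j/\max\{z,\delta\}$, with $0/0=0$, and pays
$$p_j=x_j\,\varphi_j^{\,r},\qquad\text{where}\quad \varphi_j=T(x_{-j})+\int_0^{x_j}\beta\big(n_{-j}(h)\big)\,dh. \tag{2}$$

For $K=1$, let $x_{(1)}\ge x_{(2)}$ be the two largest bids. Every bid except the largest has $\varphi_j=z-x_{(1)}$. The largest has $\varphi_j=z-x_{(1)}+\frac13(x_{(1)}-x_{(2)})$. Setting $r=\delta=0$ in the definition would give the Kelly mechanism.

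**Lemma 1** *(Merging).* Replace two or more positive bids on a link by a single bid equal to their sum $y$. Their total payment does not increase. It strictly decreases unless at least $K$ of the other bids are at least $y$.

*Proof:* See Appendix D. ∎

Thus no user, benign or misbehaving, gains from extra identities.

### B. Lower Bound under Incomplete Information

**Theorem 4** *(Robustness of Trimmed Pricing).* Suppose that Assumption I holds and that $\delta^{r+1}\le\mathcal U_{max}$, which is automatic for $\delta=0$. Every equilibrium of trimmed pricing satisfies
$$\frac{\mathcal U_{mal}}{\mathcal U_{max}}\ \ge\ c_K\,\frac{\ln r}{r}\,\big(m(1+\theta)\big)^{-1/r},$$
where $c_K=2^{-O(K)}$ depends only on $K$. If $\delta>0$, an equilibrium exists.

*Proof:* See Appendix E. ∎

The choice $r=\max\{2,\ln(m(1+\theta))\}$ makes the last factor at least $1/e$. Taking $\delta=1/2$ and comparing with Theorem 2 gives the optimal order.

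**Corollary 1** *(Optimal Robustness).* Fix $K$ and let $m\le\theta^{O(1)}$. Consider the instances that satisfy Assumption I and have $\mathcal U_{max}\ge1/2$. Among mechanisms that have equilibria on these instances, the best efficiency guarantee is
$$\Theta\!\left(\frac{\log\log\theta}{\log\theta}\right)\qquad\text{as }\theta\to\infty .$$

The number $1/2$ only fixes the scale of the reserve. We add three observations.

(1) *The operator needs little information.* He needs no knowledge of the population or the distribution of types. Even $r=2$ gives efficiency $\Omega(1/\sqrt{m(1+\theta)})$ for all $\theta$ and $m$ at once.

(2) *Money buys little extra bid.* A misbehaving user's bill grows as the $(r+1)$-th power of his bid. When $r\approx\ln\theta$, a budget $\theta$ times larger buys a bid only a constant factor larger. Trimming keeps this bid from raising the price base $T$ above the total benign bid.

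(3) *Steepness causes the remaining loss.* A benign user can safely enter only with a share of order $(\ln r)/r$. By Theorem 2, no other design avoids a loss of this order.

### C. Complete Information

We now return to the setting of [1]: one link, fixed utilities, and pure Nash equilibria. The following condition is implied by the assumption of the same name in [1].

*Assumption P.* Each $U_i$ is strictly increasing and is differentiable on $(0,1]$, and $U_i(x/z)$ is convex in $z$ for $z\ge x>0$.

**Theorem 5** *(Complete Information).*

1. For every $K$, $\theta$ and $\varepsilon>0$, there is a payment rule for proportional sharing of one link with the following property. For any $N\ge2$ benign users satisfying Assumption P, a pure equilibrium exists, and every pure equilibrium has efficiency at least $1/(K+1)-\varepsilon$.
2. Let $\theta\ge K$. Consider a mechanism that allocates the whole link whenever it receives a message. Suppose that $K+1$ benign users with $U_i(d)=d$ have a pure equilibrium in which all send the same single message, and none would gain by sending several. Then some instance has a pure equilibrium of efficiency $1/(K+1)$. The mechanism of part 1 meets these conditions.

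*Proof:* See Appendix F. ∎

With one misbehaving user, the guarantee $1/(1+\theta)$ can therefore be raised to nearly $1/2$, however large $\theta$ is.

## V. Related Work

*Bandwidth Allocation Games:* Maheswaran and Başar [5] keep proportional sharing and change the payments to obtain full efficiency with selfish users. Prices that are powers of the total bid occur among the market-clearing mechanisms of [6] and in [7]. For the Kelly mechanism on one link, constant Bayes–Nash guarantees are proved in [8], [9]. Our proof follows their general method of comparing an equilibrium with deviations aimed at the optimal allocation. Christodoulou et al. [10] show that the Bayes–Nash loss is $\Omega(\sqrt m)$ on $m$ resources, and Theorem 1(1) adapts their example. These works have no misbehaving user.

*Malicious Players:* The price of malice is studied in [11], [12]. The closest works are [4] and [1], which supply the model and analyze the Kelly mechanism in it. Fiat et al. [13] design mechanisms that resist spite toward net utility, for spite parameters of order $1/N^3$. Chakraborty et al. [14] make an attacker outspend the defenders, using an estimator of the benign traffic. They measure cost, and their users are not strategic.

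*False Identities:* False-name bidding is studied by Yokoo et al. [15]. Pan et al. [16] prove that the second-price auction is the only symmetric, non-wasteful, truthful and Sybil-proof single-item mechanism with normalized payments. Their repeated addition of imitators is related to our proof of Theorem 3. Mazorra and Della Penna [17] study Sybil-proof sharing, and Li et al. [18] characterize the Sybil-proof members of a family of contests through a merging inequality.

*Brief Summary:* To our knowledge, no earlier mechanism improves on order $1/\theta$ in this model, and no earlier upper bound covers all mechanisms. The new ingredient is a price that rewards merging and then discounts the merged bid in everyone else's price.

## VI. Conclusion

For independent benign users and a fixed number of misbehaving users, a change of price alone reduces the loss factor on one link from order $\theta$ to order $\log\theta/\log\log\theta$. No anonymous mechanism without subsidies improves on this order.

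The guarantee has limits. It is asymptotic, and the constant $c_K$ that we prove is small. We have not determined the best dependence on $K$, or on $m$ when $m$ is superpolynomial in $\theta$. We bound total utility, and give no guarantee for net utility or revenue. Finally, as in [1], misbehaving users play best responses in a simultaneous game. A user who commits to splitting his bid at extra cost is outside the model, and he can make prices very large.

## Appendix: Proofs

### A. Proof of Theorem 1

(1) Let $\theta>0$ and $U(d)=\min_\ell d_\ell$. Put $x=\theta/(1+\theta m)^2$ and $y=\theta mx$. The benign user bids $x$ on every link. The misbehaving user bids $y$ on one uniformly random link.

The benign user's payoff from bids $(x_\ell)$ is at most
$$\sum_\ell\Big(\frac{x_\ell}{m(x_\ell+y)}-x_\ell\Big),$$
with equality when all the bids are positive. This expression is concave, and it is maximized at $x_\ell=x$ because $y/(x+y)^2=m$.

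For the misbehaving user, only his largest total bid on a link affects $U$. He therefore minimizes the convex function $y'\mapsto\theta x/(x+y')+y'$. The minimum is at $y$ because $\theta x/(x+y)^2=1$. The profile is thus an equilibrium, with efficiency $x/(x+y)=1/(1+\theta m)$.

(2) Take one benign user with $U(d)=d$ and one misbehaving user with factor $\theta$. The latter can deviate to $k=\lfloor\theta/2\rfloor$ independent draws from the benign user's strategy. By anonymity, the benign user's expected share is then at most $1/(k+1)$. By (1), the deviation costs at most $k\,\mathcal U_{mal}$. Hence $\theta\,\mathcal U_{mal}\le\theta/(k+1)+k\,\mathcal U_{mal}$. Both $k+1$ and $\theta-k$ are at least $\theta/2$, so $\mathcal U_{mal}\le4/\theta$. ∎

### B. Proof of Theorem 2

There are $n$ benign users. Each is present with probability $1/n$, and then has $U_i(d)=d$. The misbehaving user is absent with probability $1/n$. These $n+1$ events are independent. When present, the misbehaving user has factor $\theta$ and knows who else is present. We have $\mathcal U_{max}=1-(1-1/n)^n\ge1-1/e$.

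Fix a mechanism and an equilibrium. Let $E$ be the event that all benign users are present and the misbehaving user is absent. It has probability $n^{-(n+1)}$. Payments are nonnegative and $\mathcal U_{mal}\le1$, so by (1) the expected total payment given $E$ is at most $n^{n+1}$.

Let the misbehaving user, when present, deviate as follows. He plays the equilibrium strategy of each absent benign user as though that user were present, and sends nothing else. The resulting profile has the same law as it has given $E$, whichever benign users are really present. The deviation therefore costs at most $n^{n+1}$. Each of the $n$ roles is played by a real user with probability $1/n$, so the expected benign utility is at most $1/n$.

The deviation is not profitable, and so
$$\theta\,\mathbb E\Big[\sum_iU_i\ \Big|\ \text{misbehaving user present}\Big]\le\frac\theta n+n^{n+1}\le\frac{2\theta}n .$$
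His absence contributes at most $1/n$ to $\mathcal U_{mal}$. Hence $\mathcal U_{mal}\le3/n$, and $3/(1-1/e)<5$. ∎

### C. Proof of Theorem 3

Choose an integer $k\ge2$ with $g=\theta-\theta/k-1>0$, and let $N=k^n$. Draw a level $j$ uniformly from $\{0,\dots,n\}$. The set $P$ of present benign users is uniform among the sets of size $k^j$. Each of them has $U_i(d)=d$ and knows only that he is present. The misbehaving user is always present, has factor $\theta$, and knows $P$. Here $\mathcal U_{max}=1$.

Fix an equilibrium. Given level $j$, let $u_j$ be the expected benign utility, $w_j$ the expected benign payment, and $a_j$ the expected payment of the misbehaving user.

At a level $j<n$, he can choose a uniformly random set $P'\supset P$ of size $k^{j+1}$, imitate the users in $P'\setminus P$, and also play his own strategy for $P'$. The profile then has the equilibrium law of level $j+1$. Given $P'$ and this profile, $P$ is a uniformly random subset containing a $1/k$ fraction of $P'$. Hence
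$$\theta u_j+a_j\le\frac\theta k\,u_{j+1}+a_{j+1}+w_{j+1}.$$
Sum over $j<n$. Use $a_0\ge0$, $a_n\le\theta$, $u_n\le1$, and $\sum_jw_j\le\sum_ju_j$ from (1). This gives $g\sum_{j=0}^nu_j\le2\theta$. Thus $\mathcal U_{mal}\le2\theta/(g(n+1))$, which is at most $\varepsilon$ for large $n$. ∎

### D. Proof of Lemma 1

Write $\gamma=3^{-K}$ and $I(n)=\mathbf 1[n\ge K]$. If $n(h)$ counts the bids of $x$ that exceed $h$, then $T(x)=\int_0^\infty(n(h)-K)_+\,dh$. Hence
$$T(x)=T(x_{-j})+\int_0^{x_j}I(n_{-j}(h))\,dh ,$$
so $T$ is nondecreasing and 1-Lipschitz in each bid. Since $\max\{I,\gamma\}\le\beta\le1$,
$$\max\{T(x),\gamma x_j\}\le\varphi_j\le T(x_{-j})+x_j . \tag{3}$$
We can also write
$$\varphi_j=\int_0^\infty\Big[(n_{-j}(h)-K)_++\beta(n_{-j}(h))\,\mathbf 1[h<x_j]\Big]dh. \tag{4}$$
Raising the count at height $h$ from $n$ to $n+1$ raises this integrand by $I(n)$ if $h\ge x_j$. If $h<x_j$, it raises it by
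$$J(n)=I(n)+\beta(n+1)-\beta(n)=\begin{cases}2\cdot3^{\,n-K},&n<K,\\ 1,&n\ge K.\end{cases}$$
This increment is nondecreasing in $n$ and nonincreasing in $h$.

We first merge two bids $u\ge w>0$.

*Step 1: No other bid pays more.* For any third bid, the count in (4) falls by one on $[0,w)$ and rises by one on $[u,u+w)$. The count of the remaining bids is nonincreasing in $h$. The decrease of the integrand at $h\in[0,w)$ is therefore at least its increase at $u+h$.

*Step 2: The two bids do not pay more.* Now let $n(h)$ count the bids above $h$ other than these two. Let $\varphi_u,\varphi_w$ be their values in (2) before merging, and let $\varphi$ be the value for the merged bid. Put $s(n)=\beta(n)-I(n)$. From (4),
$$\varphi_u-\varphi=\int_0^wJ(n(h))\,dh-\int_u^{u+w}\beta(n(h))\,dh,\qquad \varphi_u-\varphi_w=\int_w^us(n(h))\,dh.$$

*Case 1: $n(u)\ge K$.* Then $\varphi_u=\varphi_w$ and $\varphi_u-\varphi=w-\int_u^{u+w}\beta(n(h))\,dh\ge0$. Equality requires $n(h)\ge K$ for all $h<u+w$. This means that $K$ other bids are at least $u+w$.

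*Case 2: $n(u)<K$.* Let $s^*=\max_{w\le h\le u}s(n(h))>0$. By monotonicity, $J(n(h))\ge2s^*$ for $h\le w$, and $\beta(n(h))\le s^*$ for $h\ge u$. Hence $\varphi_u-\varphi\ge ws^*$ and $\varphi_u-\varphi_w\le(u-w)s^*$. It follows that
$$u\varphi_u+w\varphi_w-(u+w)\varphi=(u+w)(\varphi_u-\varphi)-w(\varphi_u-\varphi_w)\ge2w^2s^*>0 .$$

In both cases, Jensen's inequality gives $u\varphi_u^r+w\varphi_w^r\ge(u+w)\varphi^r$. The inequality is strict unless $K$ other bids are at least $u+w$.

*Step 3: Several bids.* Merge the given bids two at a time. By Steps 1 and 2, their total payment never increases. If it is unchanged overall, the last merger has equality, so $K$ outside bids are at least $y$. ∎

Combining Lemma 1 with (3) gives a bound that we use below:
$$\text{any set of bids with sum }y\text{ pays at least }\gamma^ry^{r+1}\text{ in total.} \tag{5}$$

### E. Proof of Theorem 4

Throughout, $b=r+1$, $\gamma=3^{-K}$ and $t=(\ln r)/(3r)\in(0,1)$. Note that $e^{rt}=r^{1/3}$.

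An informed misbehaving user may arrange for prices to be high just when valuable users are present. The next lemma limits this effect. It assumes no independence for $Z$.

**Lemma 2.** Let $(x_i,q_i)$, $1\le i\le N$, be independent pairs with $x_i\ge0$, $q_i\in[0,1]$ and $\sum_i\mathbb Eq_i\le1$. Put
$$X=\sum_ix_i,\qquad a=\max_ix_i,\qquad Y=T(x_1,\dots,x_N),\qquad S=\sum_iq_i\mathbf 1[x_i<tq_i].$$
Let $Z$ be a random variable with $Y\le Z\le X$ and
$$\mathbb E\Big[XZ^r+\frac{r\gamma}4a^2Z^{r-1}\Big]\le1. \tag{6}$$
Then $t\,\mathbb E[S(Z+t)^r]\le4/\gamma$.

*Proof.* Let $A=\max\{Z,1\}^r$ and $B=\max\{Y,1\}^r\le A$. By (6), $\mathbb EZ^{r+1}\le1$, so $\mathbb EA\le2$.

*Comparing $A$ with $B$.* We have $Z-Y\le X-Y\le Ka$, so $\ln(A/B)\le rKa$. Also $A=B$ when $Z\le1$. By Cauchy–Schwarz, (6) and $K\le3^{K/2}$,
$$\mathbb E[A\ln(A/B)]\le rK\,\mathbb E[aZ^r]\le rK\sqrt{\mathbb E[a^2Z^{r-1}]\;\mathbb EZ^{r+1}}\le2K\sqrt{r/\gamma}\le\frac{2\sqrt r}\gamma . \tag{7}$$

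*Separating $B$ from $S$.* This is a negative-dependence argument in the manner of [19]. Put $s_i=q_i\mathbf 1[x_i<tq_i]$ and $y_i=x_i\mathbf 1[x_i\ge tq_i]$, and let $B'=\max\{T(y),1\}^r\le B$. Since $x_i\le y_i+ts_i$, we have $Y\le T(y)+tS$, and so $B\le B'e^{rtS}$.

Let $\lambda=1+rt$ and $f_i=e^{\lambda s_i}-1\le e^\lambda q_i$. Then $e^{\lambda S}=\sum_P\prod_{i\in P}f_i$, where $P$ ranges over all sets of indices. If $\prod_{i\in P}f_i\ne0$, then $y_i=0$ for all $i\in P$. In the product $B'\prod_{i\in P}f_i$, we may therefore replace $B'$ by its value with these coordinates set to zero. That value is at most $B'$ and is independent of $(f_i)_{i\in P}$. With $M=e^\lambda=e\,r^{1/3}$, summing over $P$ gives
$$\mathbb E[Be^S]\le\mathbb E[B'e^{\lambda S}]\le\mathbb EB'\cdot\prod_i(1+\mathbb Ef_i)\le2e^M . \tag{8}$$

*Combining the estimates.* Apply $v\le e^v$ to $v=S-M-\ln(A/B)$ and multiply by $A$. This gives
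$$SA\le MA+A\ln(A/B)+Be^{S-M}.$$
By (7), (8) and $\gamma\le1/3$,
$$\mathbb E[SA]\le2e\,r^{1/3}+2\sqrt r/\gamma+2\le5\sqrt r/\gamma .$$
Finally, $(Z+t)^r\le e^{rt}A=r^{1/3}A$ and $r^{-1/6}\ln r\le6/e$. Therefore
$$t\,\mathbb E[S(Z+t)^r]\le\frac5{3\gamma}\,r^{-1/6}\ln r\le\frac{10}{e\gamma}<\frac4\gamma .\qquad∎$$

Now fix an equilibrium. On link $\ell$, we use the following notation:

- $x_{i\ell}$ is the bid of benign user $i$, and $\varphi_{i\ell}$ is its value in (2);
- $X_\ell$ and $Y_\ell$ are the sum and the trimmed sum of the benign bids;
- $z_\ell$ and $T_\ell$ are the sum and the trimmed sum of all bids.

*Step 1: Bounding the trimmed sum.* We claim that, almost surely,
$$Y_\ell\le T_\ell\le X_\ell . \tag{9}$$
The first inequality follows from monotonicity of $T$.

For the second, a misbehaving user can replace his messages by their sum. This leaves the benign shares unchanged, and by Lemma 1 it does not increase his payment on any link. At an equilibrium, it must therefore leave his payment on each link unchanged almost surely.

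If no misbehaving user has two positive bids on $\ell$, then at most $K$ positive bids are not benign, and $T_\ell\le X_\ell$. Otherwise, among the users who split their bid on $\ell$, take one with the largest total $y$. By Lemma 1, there are $K$ bids of size at least $y$. Every bid of a splitting user is smaller than $y$, and his total is at most $y$. Merging each splitting user's bids thus leaves the $K$ largest values unchanged. It also leaves $T_\ell$ unchanged, and we are back in the first case.

*Step 2: Bounding the prices.* Let benign user $i$ multiply all his bids by $1-1/r$. Each of his shares stays at least $1-1/r$ times as large. By concavity, he loses at most $U_i(d_i)/r$ in utility.

Consider one of his positive bids $x$, with value $\varphi$ in (2), and put $v=\gamma x/\varphi\in(0,1]$. Since $\beta\ge\gamma$, the new value is at most $(1-v/r)\varphi$. Also $(1-v/r)^r\le e^{-v}\le1-v/2$. On this link he saves at least
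$$x\varphi^r\Big[1-\Big(1-\frac1r\Big)\Big(1-\frac v2\Big)\Big]\ge\frac1r\,x\varphi^r\Big(1+\frac{rv}4\Big).$$
The deviation is not profitable. Summing over the benign users gives
$$\sum_\ell W_\ell\le\mathcal U_{mal},\qquad\text{where}\quad W_\ell=\mathbb E\sum_i\Big[x_{i\ell}\varphi_{i\ell}^r+\frac{r\gamma}4x_{i\ell}^2\varphi_{i\ell}^{r-1}\Big]. \tag{10}$$

*Step 3: Constructing a deviation.* For each profile of benign types, fix an optimal allocation $d^*$ that gives nothing to absent users. Define
$$q_i=\mathbb E[d_i^*\mid\text{type of }i],\qquad u_i=U_i(q_i),\qquad\mu=\sum_i\mathbb Eu_i .$$
Then $\sum_i\mathbb Eq_{i\ell}\le1$ on every link, and $\mu\ge\mathcal U_{max}$ by Jensen's inequality. By Assumption I, the triples $(x_i,q_i,u_i)$ are independent across users.

Let $\rho\in(0,1]$ be any number with $\mathcal U_{mal}\le\rho\mu$. It suffices to prove the claimed lower bound for $\rho$. Put
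$$\sigma_\ell=\Big(W_\ell+\frac{\rho\mu}m\Big)^{1/b},\qquad\zeta_i=\frac13\Big(\frac{\rho u_i}m\Big)^{1/b}.$$
By (10), $\sum_\ell\sigma_\ell^b\le2\rho\mu$. User $i$ deviates by drawing his equilibrium bids and replacing each $x_{i\ell}$ with $\max\{x_{i\ell},\xi_{i\ell}\}$, where
$$\xi_{i\ell}=\begin{cases}t\,q_{i\ell}\,\sigma_\ell,&\gamma\zeta_i<\sigma_\ell,\\ \zeta_i,&\gamma\zeta_i\ge\sigma_\ell .\end{cases}$$
The second case handles types of unusually high utility. Each deviation is evaluated against the equilibrium play of all other users.

*Step 4: Bounding the cost.* User $i$ pays more on link $\ell$ only if $x_{i\ell}<\xi_{i\ell}$. By (3), his new payment there is then at most $\xi_{i\ell}(T_\ell+\xi_{i\ell})^r$.

For the first case, apply Lemma 2 to the pairs $(x_{i\ell}/\sigma_\ell,\,q_{i\ell})$ with $Z=T_\ell/\sigma_\ell$. Its hypotheses follow from (9), $\varphi_{i\ell}\ge T_\ell$ and $W_\ell\le\sigma_\ell^b$. Summed over users, the expected extra payments of this kind on $\ell$ are at most
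$$\sigma_\ell^b\;t\,\mathbb E[S(Z+t)^r]\le4\sigma_\ell^b/\gamma .$$

For the second case, let $X_{-i,\ell}=X_\ell-x_{i\ell}$. When $x_{i\ell}<\zeta_i$, (9) gives $T_\ell+\zeta_i\le X_{-i,\ell}+2\zeta_i$. The variable $X_{-i,\ell}$ is independent of user $i$'s type and bids. Applying (5) to the benign bids gives $\gamma^r\,\mathbb EX_\ell^b\le W_\ell$, so
$$\|X_{-i,\ell}\|_r\le\|X_\ell\|_b\le\sigma_\ell/\gamma\le\zeta_i .$$
By Minkowski's inequality, his expected extra payment on $\ell$, given his type, is at most $\zeta_i(3\zeta_i)^r=\rho u_i/(3m)$.

Summed over all users and links, the expected extra payments are at most
$$\Big(\frac8\gamma+\frac13\Big)\rho\mu . \tag{11}$$

*Step 5: Bounding the utility.* By (1), the expected total of all payments is at most $(1+K\theta)\mu$. Define
$$\Lambda^b=8\gamma^{-r}(1+K\theta),\qquad Q=\max_\ell\,(z_\ell/\Lambda)^b .$$
Applying (5) to all the bids on each link gives $\mathbb EQ\le\mu/8$.

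Call user $i$ *swamped* if $Q>u_i+\mu$, and let $H$ be the sum of $u_i$ over the swamped users. If $H>0$, then $Q>\mu$, and each swamped user has $u_i<Q$. Expanding $H^2$ shows that
$$H^2\le QR,\qquad\text{where}\quad R=\sum_iu_i+\frac1\mu\sum_{i\ne j}u_iu_j .$$
Independence gives $\mathbb ER\le2\mu$. By Cauchy–Schwarz,
$$\mathbb EH\le\sqrt{\mathbb EQ\cdot\mathbb ER}\le\mu/2 . \tag{12}$$

Suppose that $i$ is not swamped. Since $\delta^b\le\mu$, every link has $\max\{z_\ell,\delta\}\le\Lambda(u_i+\mu)^{1/b}$. Put $\omega_{i\ell}=\max\{\sigma_\ell,\gamma\zeta_i\}$. The definitions give
$$\xi_{i\ell}\ge t\,q_{i\ell}\,\omega_{i\ell},\qquad\omega_{i\ell}\ge\frac\gamma3\Big(\frac{\rho(u_i+\mu)}{2m}\Big)^{1/b}.$$
Hence $\max\{z_\ell,\delta\}\le D\,\omega_{i\ell}$, where
$$D=\frac3{\gamma^2}\Big(\frac{16m(1+K\theta)}\rho\Big)^{1/b}\ge1 .$$
After deviating, his share of link $\ell$ is at least
$$\frac{\xi_{i\ell}}{\max\{z_\ell,\delta\}+\xi_{i\ell}}\ge\frac{t\,q_{i\ell}}{2D}.$$
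By monotonicity and concavity, his utility is at least $tu_i/(2D)$. By (12), the expected utilities from the $N$ deviations sum to at least $t\mu/(4D)$.

*Step 6: Deriving the bound.* None of the deviations is profitable. With (11), this gives
$$\frac{t\mu}{4D}\le\mathcal U_{mal}+\Big(\frac8\gamma+\frac13\Big)\rho\mu\le\frac9\gamma\,\rho\mu .$$
Substituting $D$ and solving for $\rho$ yields
$$\rho\ge\Big(\frac{\gamma^3t}{108}\Big)^{1+1/r}\big(16m(1+K\theta)\big)^{-1/r}.$$
For $r\ge2$ we have $t^{1/r}\ge(5r)^{-1/r}\ge10^{-1/2}$. Also $1+K\theta\le K(1+\theta)$. The stated bound follows with $c_K=2^{-O(K)}$.

*Step 7: Existence.* Let $\delta>0$. The shares are then continuous in the bids, and so are the payments, by (4). Utilities are bounded, so by (5) there is a number $\bar x$ such that any bid above $\bar x$ is worse than sending nothing.

Treat each present type of each user as a player who chooses one vector in $[0,\bar x]^m$. A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium [20]. By Lemma 1 and the choice of $\bar x$, this is also an equilibrium of the unrestricted game. ∎

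### F. Proof of Theorem 5

(1) Put $c=1/(K+1)$ and fix $0<\eta<\min\{1/4,\,c/K,\,\varepsilon/(K+1)\}$. Choose a positive $C^2$ function $\kappa$ on $[0,1]$ such that

- $\kappa(d)=1-d$ for $d\le c$;
- $\kappa(d)\ge1-d$ for all $d$;
- $\kappa(d)>2\theta$ for $d\ge c+\eta$.

Let $L=\max|(\ln\kappa)'|$ and $G=(L+2/c)/c$. For a large exponent $b$ chosen below, give bid $x_j$ the share $d_j=x_j/z$ and charge
$$p_j=\big(z^b-(z-x_j)^b\big)\,\kappa(d_j)\,\exp\Big(-G\sum_hd_h^2\Big).$$

*Step 1: Merging is strictly profitable.* The first factor equals $z^bf(d_j)$, where $f(d)=1-(1-d)^b$. This function is concave with $f(0)=0$. It is therefore subadditive, and $f'(d)/f(d)\le1/d$.

Merging shares $u\ge w>0$ multiplies the exponential factor by $e^{-2Guw}$, so no other payment rises. If $u+w\le c$, then $\kappa$ is decreasing on this range and $(f\kappa)(u+w)\le(f\kappa)(u)+(f\kappa)(w)$. Otherwise $u>c/2$, and
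$$\ln\frac{(f\kappa)(u+w)}{(f\kappa)(u)}\le\Big(\frac2c+L\Big)w\le2Guw .$$
In that case the merged bid pays at most what the larger bid alone paid. In both cases the total payment strictly falls. So in an equilibrium each user has at most one positive bid.

*Step 2: Payments are convex.* Fix the other bids, with positive sum, and differentiate in $x_j$. The logarithm of the last two factors of $p_j$ is
$$\psi=\ln\kappa(d_j)-G\big(d_j^2+\chi(1-d_j)^2\big)$$
for a constant $\chi\in[0,1]$. We have $d_j'=(1-d_j)/z$ and $d_j''=-2(1-d_j)/z^2$. Hence $|\psi'|\le C/z$ and $|\psi''|\le C/z^2$, where $C$ does not depend on $b$ or on the bids. It follows that
$$p_j''\ge e^\psi z^{b-2}\big(b(b-1)-2bC-C\big).$$
Choose $b\ge2$ so that this is positive and $C/b\le\eta$. With $\lambda=bz^b\exp(-G\sum_hd_h^2)$, we then have
$$(1-\eta)\lambda\kappa(d_j)\le z\,p_j'\le(1+\eta)\lambda\kappa(d_j). \tag{13}$$
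By Assumption P, every user's payoff is concave in his own bid.

*Step 3: Existence.* Choose $\bar x$ so that larger bids are worse than sending nothing. Restrict each user to one bid in $[\tau,\bar x]$, with $\tau>0$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium [21].

Since $N\ge2$, some benign user has share at most $1/2$. His marginal utility of bidding is at least $\min_iU_i'(1/2)/(2z)>0$, while his marginal payment is $O(z^{b-1})$. Hence $z$ stays bounded away from zero as $\tau\to0$.

At a limit point of these equilibria, continuity shows that nobody gains from a bid in $(0,\bar x]$. A sole positive bidder would gain by halving his bid, so at least two bids are positive. Continuity then also rules out a profitable deviation to zero. By Step 1 and the choice of $\bar x$, the limit point is an equilibrium of the unrestricted game.

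*Step 4: Efficiency.* Every pure equilibrium has at least two positive bids. Let $v_i=U_i'(d_i)$ and $v=\max_iv_i$. By (13) and the first-order conditions:

- every benign user has $v_i(1-d_i)\le(1+\eta)\lambda\kappa(d_i)$;
- every benign user with a positive bid has $v_i\ge(1-\eta)\lambda$;
- every misbehaving user $k$ with a positive bid has $(1-\eta)\lambda\kappa(d_k)\le\theta\sum_iv_id_i$.

We linearize as in [3]. Concavity gives $\mathcal U_{mal}\ge\sum_iv_id_i$ and $\mathcal U_{max}\le\mathcal U_{mal}+v-\sum_iv_id_i$. The efficiency is therefore at least $\sum_iv_id_i/v$.

If a user attaining $v$ has share at least $c$, this ratio is at least $c$. Otherwise, the first condition gives $v\le(1+\eta)\lambda$. The third then gives $\kappa(d_k)\le2\theta$, so every misbehaving user has $d_k<c+\eta$. The benign users hold at least $1-K(c+\eta)=c-K\eta$ of the link. By the second condition, the efficiency is at least
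$$(c-K\eta)\frac{1-\eta}{1+\eta}\ge c-(K+1)\eta\ge c-\varepsilon .$$

(2) Take the assumed equilibrium. Keep one user benign, and replace the other $K$ by misbehaving users with willingness factor $K$.

Suppose that one misbehaving user deviates, obtaining total share $d$ at total payment $p$. The other $K$ messages are identical, so each receives $(1-d)/K$. His payoff is
$$-K\cdot\frac{1-d}K-p=d-p-1 .$$
This differs by a constant from the payoff of the benign user he replaced. The profile therefore remains an equilibrium, and its efficiency is $1/(K+1)$.

Finally, consider the rule of part 1 with $K+1$ benign users who have $U_i(d)=d$ and bid equally. Each has marginal utility $(1-c)/z$, and his marginal payment is a positive constant times $z^{b-1}$. These are equal for some $z>0$. By Steps 1 and 2, that profile is an equilibrium of the required kind. ∎
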